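# THE VPN PROBLEM WITH COSTS CONCAVE IN THE TERMINAL SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symmetric Virtual Private Network Design, one fixes a path for every pair of terminals of an undirected network. Each edge is charged for the capacity needed by the pairs routed through it. When every terminal has a known traffic bound, some optimal solution is a tree. Goyal, Olver and Shepherd proved this for linear costs, and Fiorini, Oriolo, Sanità and Theis for costs concave in the capacity.

We show that this is a case of a general principle. Let the cost of an edge be a function of the set of pairs that use it and of the sizes $b_v$ of the terminals. Suppose that it vanishes on unused edges, is unchanged by renaming terminals, deleting terminals of size zero or merging interchangeable ones, and is concave in the vector of sizes. Then some optimal single-path routing is a tree.

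As a consequence, trees remain optimal when the traffic bounds $m_v$ are themselves uncertain, subject to constraints $\sum_v b_v\psi(m_v/b_v)\le\rho$ with $\psi$ convex. This covers ellipsoidal, budgeted and Kullback–Leibler uncertainty of this form. Suppose that the bounds range over a weighted $\ell_p$-ball centered at the origin, $1<p<\infty$, and that capacity $\gamma$ has cost proportional to $\gamma^\alpha$. Then trees are always optimal if and only if $\alpha\le p/(p-1)$. We also obtain constant factor approximations for integer sizes and proportional edge costs. For the Euclidean ball and linear costs, we show that the worst ratio between single-path and multipath optima with $n$ terminals is $\Theta(\sqrt{\log n})$.

## 1. INTRODUCTION

An instance of the symmetric Virtual Private Network Design (sVPN) problem consists of an undirected network and a set of terminals, each with a bound on its total traffic. One chooses a path for each pair of terminals and buys enough capacity for every traffic matrix that respects the bounds. This description of the traffic is known as the *hose model* [4, 6].

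The main structural fact about the problem is the theorem of Goyal, Olver and Shepherd [10]: when costs are linear, some optimal solution is a tree. Fiorini, Oriolo, Sanità and Theis [7] extended it to costs that are concave, non-decreasing functions of the capacity (the csVPN problem).

In both theorems, the set of pairs that use an edge matters only through one number, its hose capacity. This number is computed as if all terminals could peak at the same time. Statistical multiplexing was already part of the proposal of Duffield et al. [4], and it calls for a different computation, in which the vector of bounds varies over an uncertainty set. The required capacity is then not a function of the hose capacity, and neither theorem applies.

In this paper we ask which feature of the model makes trees optimal. We prove that two properties of the edge costs suffice: *anonymity*, and *concavity in the sizes of the terminals*. Neither property mentions traffic matrices or capacities, and no monotonicity is needed. In particular, trees can be optimal even when the cost is a strictly convex function of the capacity.

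### 1.1. Detailed description of the problems

Throughout, $G=(V,E)$ is a connected undirected graph and $W\subseteq V$ is a set of $n\ge2$ *terminals*. Terminal $v$ has a real *size* $b_v>0$. We write $b(S):=\sum_{v\in S}b_v$ and $B:=b(W)$.

A *routing* $\mathcal P$ consists of one simple $u$–$v$ path $P_{uv}$ for each unordered pair of terminals. The *pattern* $H_e(\mathcal P)$ of an edge $e$ is the graph on $W$ whose edges are the pairs $uv$ with $e\in P_{uv}$.

**Link costs.** A *link cost* assigns a number $\Gamma(H,\beta)\in\mathbb R_+$ to each finite simple graph $H$ and each vector $\beta\in\mathbb R_+^{V(H)}$ of total size $B$. We require $\Gamma(H,\beta)=0$ when $H$ has no edge. A link cost is *anonymous* if its value is unchanged by each of the following operations:

- renaming the vertices;
- deleting a vertex of size zero;
- merging two vertices that have the same set of neighbors, and adding their sizes.

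It is *size-concave* if the function $\beta\mapsto\Gamma(H,\beta)$ is concave for every $H$.

**acVPN.** In the *anonymous concave VPN* problem, each edge $e$ has its own anonymous, size-concave link cost $\Gamma_e$. The goal is to find a routing minimizing
$$z(\mathcal P):=\sum_{e\in E}\Gamma_e(H_e(\mathcal P),b).$$
An instance is *uniform* if $\Gamma_e=c_e\Gamma$ for a single link cost $\Gamma$ and some $c\in\mathbb R_+^E$.

**chVPN.** Let $K\subseteq\mathbb R_+^W$ be a set of possible traffic bounds. Non-negative demands $d=(d_{uv})$ are *valid for $K$* if some $m\in K$ satisfies $\sum_u d_{uv}\le m_v$ for all $v$. A pattern $H$ then needs the capacity
$$\operatorname{cap}_K(H):=\sup\Big\{\sum_{uv\in E(H)}d_{uv}\ :\ d\text{ is valid for }K\Big\}.$$

In the *convex hose VPN* problem we are given convex functions $\psi_1,\dots,\psi_k:\mathbb R_+\to\mathbb R\cup\{+\infty\}$ and reals $\rho_1,\dots,\rho_k$. We assume that the set $\{t\ge0: B\psi_j(t)\le\rho_j\text{ for all }j\}$ is non-empty and bounded. The bounds range over
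$$K(b):=\Big\{(b_vt_v)_v\ :\ t\ge0,\ \sum_{v:\,b_v>0}b_v\psi_j(t_v)\le\rho_j\ \text{ for } j=1,\dots,k\Big\}.\tag{1}$$
An edge $e$ with capacity $\gamma$ costs $f_e(\gamma)$, where $f_e$ is concave and non-decreasing with $f_e(0)=0$.

Sets of the form (1) are the divergence balls of robust optimization [2]. The following choices, and any combination of them, are allowed.

| $\psi(t)$ | Constraint on the bounds $m$ |
|---|---|
| $0$ on $[0,1]$, $+\infty$ beyond | $m\le b$; this is csVPN |
| $(t-1)^2$ | the ellipsoid $\sum_v(m_v-b_v)^2/b_v\le\rho$ |
| $(t-1)^+$ on $[0,1+\delta]$, $+\infty$ beyond | $m\le(1+\delta)b$, with total excess at most $\rho$, in the spirit of [3] |
| $t\ln t-t+1$ | a Kullback–Leibler ball, suited to Poisson traffic (Section 3.4) |
| $t^p$ with $p>1$ | a weighted $\ell_p$-ball centered at the origin |

**ndCR.** An instance $(G,r,b,c,f)$ of the *non-decreasing Concave Routing* problem [7] has a root $r\in V$ and a concave non-decreasing function $f$ with $f(0)=0$. One chooses a path $Q_v$ from $r$ to each terminal $v$ and pays $\sum_ec_ef(x_e)$, where $x_e:=b(\{v:e\in Q_v\})$. A standard cycle-cancelling argument turns any solution into a tree of no greater cost, in polynomial time.

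**Tree solutions.** By a *tree solution* we mean a subtree $T$ of $G$ that contains $W$ and whose leaves are terminals. We identify $T$ with the routing along its paths. For $e\in T$, we let $a_e(T)$ be the smaller of the total sizes of the two components of $T-e$. For $e\notin T$, we let $a_e(T):=0$.

### 1.2. Previous work

Fingerhut, Suri and Turner [6] and Gupta et al. [12] showed that a cheapest tree solution of sVPN can be computed in polynomial time and costs at most twice the optimum. This bound holds even against multipath routing [12]. Hurkens, Keijsper and Stougie [13] proved that trees are optimal on rings, using linear programming duality.

Grandoni, Kaibel, Oriolo and Skutella [11] reduced the general question to the single-source Pyramidal Routing problem, for which Goyal et al. [10] proved the tree property. Fiorini et al. [7] restated that result as domination by a convex combination of trees. Jensen's inequality then gave the tree property for csVPN. To our knowledge, theirs is the most general exact result of this kind.

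Work on other traffic models has a different character. Rothvoß and Sanità [18] proved that trees are within a factor 2 of optimal for the asymmetric hose model with concave costs. Olver and Shepherd [17] and Olver [16] studied hierarchical demand sets, which are not anonymous. Altın et al. [1] gave integer programming formulations for a variant of the VPN problem that uses traffic statistics.

### 1.3. Our contribution / Paper outline

Our main result is the following.

**Theorem 1.** *For every routing $\mathcal P$ there is a random tree solution $T$ such that*
$$\mathbb E\,\Gamma(H_e(T),b)\le\Gamma(H_e(\mathcal P),b)$$
*for every edge $e$ and every anonymous, size-concave link cost $\Gamma$. In particular, every acVPN instance has an optimal solution that is a tree solution.*

**Corollary 2.** *Every chVPN instance has an optimal solution that is a tree solution.*

For $\ell_p$-balls and power costs, Theorem 1 gives the exact range of the tree property.

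**Theorem 3.** *Fix $1<p<\infty$ and $\alpha>0$. Consider the instances in which the bounds range over $\{m\ge0:\sum_v(m_v/s_v)^p\le1\}$, with all $s_v>0$, and capacity $\gamma$ on edge $e$ costs $c_e\gamma^\alpha$. All these instances have an optimal tree solution if and only if $\alpha\le p/(p-1)$.*

Thus, for these ellipsoids ($p=2$), trees are optimal up to quadratic costs and no further. The threshold tends to the familiar value $\alpha=1$ as the ball tends to a box.

The argument of [7] does not give these results. It needs every pattern to cost at least as much as a tree edge with the same hose capacity. This already fails for the Euclidean unit ball with $n\ge3$. With unit sizes, a single pair and a full star both have hose capacity 1, but for the ball they need $1/\sqrt2$ and $\sqrt{1-1/n}$ respectively.

Our proof is short, and it uses the theorem of [10] as a black box. The new step, Lemma 6, decomposes the *vector of sizes* into vectors under which a given pattern looks like a tree edge.

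Section 2 derives approximation algorithms from Theorem 1. Section 3 proves the three results above and discusses their hypotheses. Section 4 shows that the factor 2 between trees and multipath routing does not extend to chVPN, and determines its replacement for the Euclidean ball.

## 2. APPROXIMATION ALGORITHMS

### 2.1. Preliminaries

The *profile* of an anonymous link cost $\Gamma$ is the function
$$h(x):=\Gamma\big(K_2,(x,B-x)\big),\qquad x\in[0,B],$$
where $K_2$ is the graph consisting of one edge.

**Lemma 4.** *Let $\Gamma$ be anonymous and size-concave. Then $h$ is concave, $h(0)=0$, $h(x)=h(B-x)$, and $h$ is non-decreasing on $[0,B/2]$. Moreover, $\Gamma(H_e(T),b)=h(a_e(T))$ for every tree solution $T$ and every edge $e$.*

*Proof.* The first three assertions follow from size-concavity, from deleting a vertex of size zero, and from renaming. If $x\le x'\le B/2$, then $x'$ lies between $x$ and $B-x$, so $h(x')\ge h(x)$.

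If $e\in T$, then $H_e(T)$ is the complete bipartite graph between the two sides of $e$. Merging each side into one vertex gives $K_2$. If $e\notin T$, then $H_e(T)$ has no edge. ∎

For chVPN, evaluating the profile amounts to solving a convex program in two variables.

### 2.2. From ndCR to acVPN

With Theorem 1 available, the reduction used in [7] for csVPN applies to every uniform instance. Constant factor algorithms for ndCR are given in [7]. Goel and Post [9] gave a randomized polynomial-time algorithm that, from $(G,r,b,c)$ with $b$ integral, computes one tree within an absolute constant $\sigma_0$ of the ndCR optimum for all $f$ simultaneously.

**Theorem 5.** *Consider uniform acVPN instances with integer sizes.*

(i) *Given an oracle for the profile, a $\sigma$-approximation algorithm for ndCR yields a $\sigma$-approximation algorithm for acVPN.*

(ii) *From $G$, $b$ and $c$ alone, one can compute in randomized polynomial time a tree solution that is $3\sigma_0$-approximate for all anonymous, size-concave $\Gamma$ simultaneously.*

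*Proof.* Let $f(x):=h(\min\{x,B/2\})$, which is concave and non-decreasing. Write $\mathrm{OPT}_r$ for the optimum of $(G,r,b,c,f)$.

Since $h\le f$, a tree rooted at $r$, once pruned of non-terminal leaves, costs no more in acVPN than in ndCR. Conversely, every tree solution has a vertex whose removal leaves components of size at most $B/2$. With this vertex as the root, the two costs coincide. By Theorem 1, the acVPN optimum therefore equals $\min_r\mathrm{OPT}_r$. Trying all roots proves (i).

For (ii), let $r^*\in V$ minimize $\sum_vb_v\operatorname{dist}_c(v,r^*)$, and run the algorithm of [9] with this root. It suffices to show that $\mathrm{OPT}_{r^*}\le3\,\mathrm{OPT}_r$ for every $r$. Let $x$ be the load vector of an optimal solution with root $r$. The triangle inequality and the choice of $r^*$ give
$$B\operatorname{dist}_c(r,r^*)\le2\sum_vb_v\operatorname{dist}_c(v,r)\le2\sum_ec_ex_e .$$
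Extending all paths to $r^*$ adds at most $f(B)\operatorname{dist}_c(r,r^*)$ to the cost. This is at most $2\,\mathrm{OPT}_r$, because $x_ef(B)/B\le f(x_e)$. ∎

For uniform chVPN instances, the tree in (ii) is computed without knowing the functions $\psi_j$, the radii $\rho_j$ or the cost function.

## 3. TREE ROUTINGS

### 3.1. From patterns to profiles

Let $N(r)$ denote the set of neighbors of a vertex $r$ in a graph $H$.

**Lemma 6.** *Let $\Gamma$ be anonymous and size-concave, with profile $h$. For every graph $H$ on $W$,*
$$\Gamma(H,b)\ \ge\ \sum_{r\in W}\frac{b_r}{B}\,h\big(b(N(r))\big).$$

*Proof.* Put $x_r:=b(N(r))$, and let $\mathbf 1_v$ be the unit vector of $v$. We define a random vector $\beta$ of total size $B$. First pick $r\in W$ with probability $b_r/B$. If $N(r)$ is empty, let $\beta:=B\,\mathbf 1_r$. Otherwise pick $u\in N(r)$ with probability $b_u/x_r$, and let
$$\beta:=x_r\mathbf 1_u+(B-x_r)\mathbf 1_r .$$

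We claim that $\mathbb E\beta=b$. A terminal $v$ may be picked as $r$, or as the neighbor $u$ of some $r$. Because $H$ is undirected, the second case is possible exactly when $r\in N(v)$. Hence
$$\mathbb E\beta_v=\frac{b_v}{B}(B-x_v)+\sum_{r\in N(v)}\frac{b_r}{B}\cdot\frac{b_v}{x_r}\cdot x_r=\frac{b_v}{B}(B-x_v)+\frac{b_v}{B}x_v=b_v .$$

If $N(r)$ is non-empty, deleting the vertices of size zero from $(H,\beta)$ leaves the edge $ur$, with sizes $x_r$ and $B-x_r$. Otherwise it leaves a single vertex. In both cases $\Gamma(H,\beta)=h(x_r)$. By size-concavity,
$$\Gamma(H,b)=\Gamma(H,\mathbb E\beta)\ge\mathbb E\,\Gamma(H,\beta)=\sum_r\frac{b_r}{B}h(x_r).\qquad∎$$

For the hose capacity itself, this inequality is due to Grandoni et al. [11, proof of Lemma 3], who extended an argument of [12] by constructing a suitable traffic matrix. Our step of collapsing the non-neighbors of $r$ onto $r$ resembles Zykov's symmetrization in extremal graph theory.

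### 3.2. Some tools

Let $\Lambda(x):=\min\{x,B-x\}$ be the pyramidal function.

**Theorem 7** (Goyal, Olver and Shepherd [10]). *Let $r\in W$. For each $v\in W$ let $Q_v$ be a simple $r$–$v$ path, and let $x_e:=b(\{v:e\in Q_v\})$. For every $c\in\mathbb R_+^E$ there is a tree solution $T$ with*
$$\sum_ec_e\,a_e(T)\le\sum_ec_e\,\Lambda(x_e).$$

The theorem is stated in [10] for unit sizes. For integer sizes, replace each terminal $v$ by $b_v$ unit terminals attached to $v$ by edges of cost zero. Rational sizes follow by scaling. Real sizes follow by continuity, since there are finitely many trees.

The next lemma is the argument of Fiorini et al. [7]. We include it for completeness.

**Lemma 8.** *In the setting of Theorem 7, there is a random tree solution $T$ such that $\mathbb E\,h(a_e(T))\le h(x_e)$ for every edge $e$ and every function $h$ with the properties in Lemma 4.*

*Proof.* The vector $(\Lambda(x_e))_e$ belongs to the polyhedron
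$$\operatorname{conv}\{a(T):T\text{ is a tree solution}\}+\mathbb R_+^E.$$
Indeed, a hyperplane separating it from the polyhedron would have a non-negative normal vector, contradicting Theorem 7. So there is a random $T$ with $\mathbb E\,a_e(T)\le\Lambda(x_e)\le B/2$ for all $e$. Concavity, monotonicity on $[0,B/2]$ and symmetry give
$$\mathbb E\,h(a_e(T))\le h(\mathbb E\,a_e(T))\le h(\Lambda(x_e))=h(x_e).\qquad∎$$

### 3.3. Tree property

*Proof of Theorem 1.* For each terminal $r$, apply Lemma 8 to the paths $Q_v:=P_{rv}$, with $Q_r$ trivial, and call the resulting random tree $T_r$. The load of these paths on an edge $e$ is $b(N_e(r))$, where $N_e(r)$ is the neighborhood of $r$ in $H_e(\mathcal P)$.

Let $T$ equal $T_r$ with probability $b_r/B$. This distribution does not depend on $\Gamma$. By Lemmas 4, 8 and 6, in this order,
$$\mathbb E\,\Gamma(H_e(T),b)=\sum_r\frac{b_r}{B}\,\mathbb E\,h(a_e(T_r))\le\sum_r\frac{b_r}{B}\,h\big(b(N_e(r))\big)\le\Gamma(H_e(\mathcal P),b).$$

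Now take $\mathcal P$ optimal, use $\Gamma=\Gamma_e$ on edge $e$, and sum over the edges. We get $\mathbb E\,z(T)\le z(\mathcal P)$, so some tree solution is optimal. ∎

### 3.4. Uncertain traffic bounds

**Lemma 9.** *With $K(\cdot)$ as in (1), the function $\Gamma(H,\beta):=\operatorname{cap}_{K(\beta)}(H)$ is an anonymous, size-concave link cost.*

*Proof.* A suitable constant vector $t$ shows that $K(\beta)$ is non-empty. For $m\in K(\beta)$, Jensen's inequality shows that $\bar t:=\sum_vm_v/B$ satisfies $B\psi_j(\bar t)\le\rho_j$ for all $j$. Hence $K(\beta)$ is bounded and $\Gamma$ is finite. We only need to consider demands supported on $E(H)$.

*Anonymity.* Renaming vertices and deleting a vertex of size zero have no effect. Let $u$ and $v$ have positive sizes and the same neighbors, so that they are not adjacent, and merge them into $w$. Given a feasible pair $(t,d)$ before the merge, set
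$$t_w:=\frac{\beta_ut_u+\beta_vt_v}{\beta_u+\beta_v},\qquad d_{wi}:=d_{ui}+d_{vi}.$$
The constraints in (1) still hold, by convexity of the $\psi_j$. Conversely, given a feasible pair after the merge, set $t_u=t_v:=t_w$ and split each $d_{wi}$ in the ratio $\beta_u:\beta_v$. Both operations preserve validity and the total demand.

*Size-concavity.* Let $\beta=\lambda\beta'+(1-\lambda)\beta''$. Let $(t',d')$ and $(t'',d'')$ be feasible for $\beta'$ and $\beta''$. Put $d:=\lambda d'+(1-\lambda)d''$, and for $\beta_v>0$ define $t_v$ by
$$\beta_vt_v=\lambda\beta'_vt'_v+(1-\lambda)\beta''_vt''_v .$$
Then $d$ respects the bounds $\beta_vt_v$. Since $t_v$ is a weighted mean of $t'_v$ and $t''_v$, we also have
$$\beta_v\psi_j(t_v)\le\lambda\beta'_v\psi_j(t'_v)+(1-\lambda)\beta''_v\psi_j(t''_v),$$
where terms of weight zero are omitted. Summing over $v$ shows that $(t,d)$ is feasible for $\beta$. Taking suprema completes the proof. ∎

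*Proof of Corollary 2.* Composing the link cost of Lemma 9 with a concave non-decreasing $f_e$ with $f_e(0)=0$ preserves both properties. Theorem 1 then applies. ∎

We will use the following dual description of the capacity.

**Lemma 10.** *Let $K\subseteq\mathbb R_+^W$ be non-empty, compact and convex, and let $\pi_{uv}\in[0,1]$ for all pairs $uv$. Then*
$$\max\Big\{\sum_{uv}\pi_{uv}d_{uv}: d\text{ valid for }K\Big\}=\min_{y\in Y}\ \max_{m\in K}\ m^{\mathsf T}y,$$
*where $Y:=\{y\in[0,1]^W:y_u+y_v\ge\pi_{uv}\text{ for all }uv\}$.*

*Proof.* For fixed $m$, linear programming duality gives the value $\min_{y\in Y}m^{\mathsf T}y$. The minimax theorem exchanges this minimum with the maximum over $m$. ∎

When $\pi$ is the indicator of $E(H)$, we write $Y(H)$ for $Y$. This is the set of fractional vertex covers of $H$.

Lemma 10 also explains the role of the Kullback–Leibler ball, through the usual effective bandwidth calculation [14]. Take $\psi(t)=t\ln t-t+1$ and $\rho>0$, and let $y\in Y(H)$ be optimal. Lagrangian duality gives
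$$\operatorname{cap}_{K(b)}(H)=\inf_{s>0}\frac1s\Big(\rho+\sum_vb_v(\exp(sy_v)-1)\Big).$$
Suppose that the traffic volumes $M_v$ are independent Poisson variables with means $b_v$. However they are paired up, an edge with pattern $H$ carries at most $M^{\mathsf T}y$. By Chernoff's bound, this exceeds the capacity with probability at most $\exp(-\rho)$. Corollary 2 says that a tree is optimal among all single-path designs dimensioned by this rule.

### 3.5. The threshold for $\ell_p$-balls

*Proof of Theorem 3.* Let $q:=p/(p-1)$ and $b_v:=s_v^q$. The given ball is then $K(b)$ for $\psi(t)=t^p$ and $\rho=1$. By Lemma 10 and the duality of $\ell_p$ and $\ell_q$,
$$\operatorname{cap}_{K(\beta)}(H)^q=\min_{y\in Y(H)}\sum_v\beta_v\,y_v^q .$$
The right-hand side is a minimum of linear functions of $\beta$, so it is concave. If $\alpha\le q$, its power with exponent $\alpha/q$ is concave too. This link cost is anonymous by Lemma 9, and Theorem 1 gives an optimal tree solution.

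For the converse, note that a demand $D$ on $K_2$ with sizes $x$ and $B-x$ is valid exactly when $D^p(x^{1-p}+(B-x)^{1-p})\le1$. The profile of the capacity is therefore
$$h(x)=\big(x^{1-p}+(B-x)^{1-p}\big)^{-1/p}\qquad(0<x<B).\tag{2}$$

Let $\alpha>q$ and let all $s_v$ equal 1. Join two non-terminal vertices by two internally disjoint paths, each of total cost 1. Using edges of cost zero, attach terminals $u$ and $v$ to the first vertex and the other $n-2$ terminals to the second. Every tree solution costs $h(2)^\alpha$, which tends to $2^{\alpha/q}>2$ as $n\to\infty$.

Now connect $u$ to the $n-2$ remote terminals along one path, and $v$ along the other. Each path needs capacity at most 1, so the total cost is at most 2. For large $n$, no tree solution is optimal. ∎

Consider the boundary case $p=\alpha=2$, with $W=V$ and all $s_v=1$. By (2), a tree costs $1/n$ times the sum of its pairwise distances. The problem over all routings is thus equivalent to the minimum routing cost spanning tree problem, which has a polynomial-time approximation scheme [20].

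### 3.6. A remark on the two hypotheses

Neither hypothesis of Theorem 1 can be omitted. The link cost $|E(H)|$ is size-concave, but it is not invariant under merging. On a triangle with three terminals, direct routing costs 3 and every tree costs 4.

Symmetry among the terminals is not enough either, even for capacities defined by convex sets of bounds. It does give a constant factor.

**Proposition 11.** *Let $K\subseteq\mathbb R_+^W$ be non-empty, compact, convex and invariant under permutations of $W$. Let edge $e$ cost $f_e(\operatorname{cap}_K(H_e))$, with $f_e$ concave, non-decreasing and $f_e(0)=0$. Then some tree solution costs at most 3 times the optimum. The constant cannot be replaced by any number below 2, even for linear $f_e$.*

The proof is in the appendix. We leave the best constant open.

## 4. MULTIPATH ROUTINGS

A *multipath routing* fixes a probability distribution on $u$–$v$ paths for each pair of terminals. Let $\pi_{uv}(e)$ be the probability that the path contains $e$. The capacity needed on $e$ is the maximum of $\sum_{uv}\pi_{uv}(e)d_{uv}$ over valid demands $d$. We write $\mathrm{OPT}_{\rm frac}$ for the resulting optimum and $\mathrm{OPT}$ for the single-path optimum.

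**Theorem 12.** *Let the bounds range over $\{m\ge0:\|m\|_2\le1\}$, and let the costs be linear. The supremum of $\mathrm{OPT}/\mathrm{OPT}_{\rm frac}$ over instances with at most $n$ terminals is $\Theta(\sqrt{\log n})$. The lower bound holds on square grids with unit costs.*

The proof is in the appendix. Its lower bound uses Corollary 2 to reduce a statement about all routings to one about trees. The theorem shows that no lower bound valid for multipath routing, such as those of [12, 13], can prove Corollary 2 even up to a constant factor.

## APPENDIX

### Proofs for Section 3.6

*Proof of Proposition 11.* **Upper bound.** Fix an optimal routing. Let $\nu_e$ be the fractional matching number of its pattern $H_e$, which is the hose capacity for unit sizes. Theorem 1, applied to this capacity, gives a random tree solution $T$ with $\mathbb E\,a_e(T)\le\nu_e$ for all $e$. If $\nu_e=0$, then $e$ is almost surely unused. So assume $\nu_e>0$.

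Let $\varphi(k):=\max_{m\in K}m(S)$, where $S$ is any set of $k$ terminals. Averaging over the permutations of $S$ gives a vector of $K$ that equals $\varphi(k)/k$ on $S$. Consequently $\varphi(k)/k$ is non-increasing. Clearly $\varphi$ is non-decreasing.

Some maximum fractional matching of $H_e$ consists of vertex-disjoint edges of value 1 and odd cycles of value $1/2$ [19, Chapter 30]. It has degree 1 at exactly $2\nu_e$ vertices and degree 0 elsewhere. Scaling it by $\varphi(2\nu_e)/(2\nu_e)$ gives valid demands, so
$$\operatorname{cap}_K(H_e)\ge\tfrac12\varphi(2\nu_e).$$
On the other hand,
$$\operatorname{cap}_K(H_e(T))\le\varphi(a_e(T))\le\varphi(2\nu_e)\Big(1+\frac{a_e(T)}{2\nu_e}\Big).$$
The expected capacity of $e$ in $T$ is thus at most $\frac32\varphi(2\nu_e)\le3\operatorname{cap}_K(H_e)$. We conclude by Jensen's inequality and $f_e(3\gamma)\le3f_e(\gamma)$.

**Lower bound.** Let $\ell\ge2$ and $k:=\ell^2$. Let $K$ be the convex hull of the unit vectors and the vector with all entries $1/k$.

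The network consists of $\ell$ gadgets that share a non-terminal vertex $o$. In each gadget, a non-terminal vertex $w$ is joined to $o$ by $\ell$ internally disjoint paths. Each path has $\ell$ edges of unit cost, and its internal vertices are terminals. A further $k\ell$ terminals are attached to $w$ by edges of cost zero.

Assign $k$ of these terminals to each of the $\ell$ paths, and assign each internal vertex to its own path. This gives every terminal $v$ a path $Q_v$ to $o$. Route each pair $uv$ inside $Q_u\cup Q_v$. The pattern of a unit-cost edge then has a vertex cover of at most $k+\ell$ terminals. By Lemma 10 its capacity is at most $(k+\ell)/k$. So each gadget costs at most $\ell^2+\ell$.

Now consider a tree solution. Each of its edges needs capacity at least $1-s$, where $s:=2k/n\le2/\ell^2$. To see this, take a terminal $u$ on the side with fewer terminals, and the bounds $(1-s)\mathbf 1_u+(s/k)\sum_v\mathbf 1_v$. The bounds on the other side sum to at least 1.

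In each gadget the tree contains one complete $w$–$o$ path. Its edges have at least $k\ell$ terminals on each side, so they need capacity at least $\ell$. The tree also contains at least $\ell-1$ edges of each other path. Each gadget therefore costs at least $\ell^2+(\ell-1)^2(1-2/\ell^2)$. The ratio between the two bounds tends to 2. ∎

### Proofs for Section 4

*Proof of Theorem 12.* The model is (1) with unit sizes, $\psi(t)=t^2$ and $\rho=1$. By (2), its profile is $h(x)=\sqrt{x(n-x)/n}$. By Lemma 10, a multipath routing needs on edge $e$ the capacity
$$\gamma_e=\min\{\|y\|_2:y\in[0,1]^W,\ y_u+y_v\ge\pi_{uv}(e)\text{ for all }uv\}.\tag{3}$$

**Upper bound.** Take an optimal multipath routing and minimizers $y(e)$ in (3). We use randomized aggregation by matchings, as in [8, 15].

Choose $N=2^L$ with $n\le N<2n$. Place $N$ tokens, one or two at each terminal, and let each token inherit the $y$-values of its terminal. Let $R_0$ be the set of all tokens.

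For $j=0,\dots,L-1$, each token of $R_j$ holds $2^j$ units. Take a perfect matching of $R_j$ of minimum total distance $C_j$. In each pair choose a survivor uniformly at random, and move the units of the other token to it along a shortest path. The survivors form $R_{j+1}$. Every token belongs to $R_j$ with probability $2^{-j}$.

At the end, each terminal has a walk to the last survivor. Since the square root is subadditive, these walks yield an ndCR solution for $f(x)=\sqrt x$ of cost at most $\sum_j2^{j/2}C_j$. Turning it into a tree and using $h(x)\le\sqrt x$, we obtain
$$\mathrm{OPT}\le\sum_j2^{j/2}\,\mathbb E\,C_j.$$

Let $U$ be the set of vertices that carry an odd number of tokens of $R_j$. Then $C_j$ is at most the minimum cost of a $U$-join. By the theorem of Edmonds and Johnson [5], this minimum is at most $c^{\mathsf T}\xi$ for any $\xi\ge0$ that gives weight at least 1 to every cut with an odd number of vertices of $U$ on each side. Such a cut separates two terminals $u,v$ carrying tokens of $R_j$, and the values $\pi_{uv}(e)$ sum to at least 1 over it. Hence we may take $\xi_e:=2\max_{i\in R_j}y_i(e)$.

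Fix $e$, order the tokens so that $y_1\ge\dots\ge y_N$, and put $k:=2^j$. Then
$$\mathbb E\max_{i\in R_j}y_i\le y_k+\sum_{i\le k}(y_i-y_k)\Pr[i\in R_j]=\frac1k\sum_{i\le k}y_i .$$
By the Cauchy–Schwarz inequality, the coefficient of $c_e$ in our bound on $\mathrm{OPT}$ is at most
$$2\sum_j2^{-j/2}\sum_{i\le2^j}y_i\le8\sum_{i=1}^N\frac{y_i}{\sqrt i}\le8\sqrt{1+\ln N}\cdot\sqrt2\,\gamma_e .$$
Thus $\mathrm{OPT}\le12\sqrt{1+\ln(2n)}\ \mathrm{OPT}_{\rm frac}$.

**Lower bound.** The example rests on the fact that $1/2$ is the critical exponent of branched transport in the plane [21]. Take the $2^L\times2^L$ grid with unit costs, where $L\ge3$. All $n=4^L$ vertices are terminals.

*A cheap multipath routing.* For each terminal $u$ we build a flow $g_u$ from $u$ to the uniform distribution on the grid. For $s=1,2,4,\dots,2^{L-1}$, we turn the uniform distribution on the dyadic square of side $s$ containing $u$ into the uniform distribution on its parent square. To do so, every vertex first sends half of its mass $s$ steps horizontally. Then every vertex sends half of its mass $s$ steps vertically. This stage stays inside the parent square and puts at most $1/(2s)$ on any edge.

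Suppose that the smallest dyadic square containing $u$ and both ends of $e$ has side $2s$. Summing over the stages gives $|g_u(e)|\le1/s$. For fixed $e$ and $s$ there are at most $4s^2$ such terminals $u$, so $\sum_ug_u(e)^2\le4L$.

Route the pair $uv$ along a path decomposition of the unit flow $g_u-g_v$. Then $y_u:=|g_u(e)|$ is feasible in (3). The grid has fewer than $2n$ edges, so
$$\mathrm{OPT}_{\rm frac}\le4n\sqrt L .$$

*Every routing is expensive.* By Corollary 2 it suffices to consider a spanning tree $T$. Root it at a vertex whose removal leaves components of at most $n/2$ vertices. Then $a_e:=a_e(T)$ is the number of vertices below $e$, and $h(a_e)\ge\sqrt{a_e/2}$.

Fix $s=2^j$ with $0\le j\le L-3$. The root and the edges with $a_e>s^2$ form a subtree $C$. If $C$ has $k$ edges, then
$$\sum_e\min\{a_e,s^2\}=s^2k+\sum_v\operatorname{dist}_T(v,C).\tag{4}$$

Mark every $s$-th vertex of a closed walk of length $2k$ around $C$. This marks at most $2k/s+1$ vertices. Every vertex within grid distance $s$ of $C$ is within distance $2s$ of a marked vertex, and a ball of radius $2s$ has at most $13s^2$ vertices. So at most $26ks+13s^2\le26ks+n/4$ vertices lie within distance $s$ of $C$.

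If $k\ge n/(104s)$, the first term on the right of (4) is at least $ns/104$. Otherwise at least $n/2$ vertices are farther than $s$ from $C$, and the second term is at least $ns/2$. In both cases
$$\sum_e2^{-j}\min\{a_e,4^j\}\ge\frac n{104}.$$

We sum over $j=0,\dots,L-3$ and use $\sum_{j\ge0}2^{-j}\min\{a,4^j\}\le4\sqrt a$. This gives $\sum_e\sqrt{a_e}\ge(L-2)n/416$, and hence $\mathrm{OPT}\ge(L-2)n/600$. Therefore $\mathrm{OPT}/\mathrm{OPT}_{\rm frac}=\Omega(\sqrt L)=\Omega(\sqrt{\log n})$. ∎
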